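# The Exact Price of Tolerating Both Random and Adversarial Stragglers in Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed learning in which the data are replicated $d$ times and some devices fail to respond. When devices straggle independently with probability $p$, the smallest possible decoding error is $p^d$. When an adversary chooses a fraction $\alpha$ of stragglers, block designs attain an error of about $\alpha/((1-\alpha)d)$. A single code is known to approach these benchmarks up to a factor $e^{o(d)}$ and a constant factor, respectively. We ask whether it can attain both, and we determine the exact loss. We construct a code with random error $(1+o(1))p^d$ and, for every $\alpha\le p$, adversarial error at most
$$(1+o(1))\,\frac{\ln(1/(1-\alpha))}{(1-p)\,d}.$$
We prove that this constant is optimal among all linear schemes with random error $p^{d-o(d)}$ and subexponential noise amplification. If $d$ is superlogarithmic in the number of devices, it is also optimal among all schemes with the best exponent of exact recovery, with no condition on the amplification. The proposed decoder returns the exact gradient of all but an $O(1/d)$ fraction of the data. This gives an adversarial error floor of $O(1/d^2)$ for non-convex learning with bounded heterogeneity.

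## I. Introduction

In distributed learning, a server repeatedly asks a group of devices for gradients. Waiting for the slowest devices, called stragglers, is expensive, while ignoring them discards their data. Gradient coding [1] stores each data subset on several devices and lets each device return one linear combination of its gradients. Exact recovery from any $s$ stragglers requires $s+1$ copies of the data. Approximate gradient codes use a much smaller replication factor $d$ and accept an error. Most of them fall into two categories.

The first category is designed for random stragglers. If each device straggles with probability $p$, a subset loses all of its copies with probability $p^d$, so no code has smaller normalized squared error. The fractional repetition code attains this value [1], [2], but an adversary controlling a fraction $p$ of the devices can raise its error to about $p$. Other results in this category include the load bounds of [3] and the pair-wise balanced codes of [4].

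The second category is designed for adversarial stragglers. For a fixed straggler fraction $\alpha$, expander codes have error $O(1/d)$ [5]. Codes from projective planes have error $(1+o(1))\alpha/((1-\alpha)d)$ [6, Thm. 1], and such block designs are the benchmark for later constructions [7], [8]. Their error depends only on the number of stragglers, so it does not improve when the stragglers are random.

A server rarely knows which model describes its devices. The search for one code that serves both began in [2], [9] and was posed as Question 1 by Glasgow and Wootters [10]. They obtained random error $p^{d-o(d)}$ with adversarial error about $p/(2(1-p))$. DeMichele, Glasgow and Moreira [11] obtained random error $p^{d-o(d)}$ with adversarial error of order $p/d$. Their result answers the question up to a subexponential factor in one error and a constant factor in the other. It leaves the sharp problem: *does optimality against random stragglers cost anything against an adversary, and if so, how much?* Our contributions are as follows.

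1. We propose peel-and-solve gradient coding (PS-GC). For every fixed $p<1$, it has random error $(1+o(1))p^d$ and adversarial error at most $(1+o(1))\ln(1/(1-\alpha))/((1-p)d)$ for all $\alpha\le p$.
2. We prove a matching converse under either of the two conditions stated in the abstract. At $\alpha=p$, the unavoidable loss relative to block designs is the factor $\ln(1/(1-p))/p>1$. The converse also gives a loss for every positive random-error exponent.
3. We bound the error floor of gradient descent with PS-GC when some iterations have random stragglers and others have adversarial ones.

The main differences from the closest work are the following.

1. Compared with [10], [11], both leading constants are determined. The bounds have no additive term and hold whenever $d$ and $N/d$ are large, where $N$ is the number of devices. The existence of a code that is good in both models up to the factors above is due to [11].
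2. The lower bound in [5] concerns adversarial stragglers alone. To our knowledge, ours is the first that couples the two models. It shows that a very small random error forces the encoding matrix to be close to a matrix of deficient rank.
3. Recovering the exact gradient of part of the data was proposed in [12]. PS-GC does so with one message per device and a replication factor independent of $N$.

Section II states the model, and Section III describes PS-GC. Section IV contains the analysis. Section V evaluates the constants, and Section VI concludes.

## II. Problem Model

There are $N$ devices and $M$ data subsets of equal size, and the loss is $F=\frac1M\sum_{i=1}^M f_i$. A *scheme with replication $d$* consists of an encoding matrix and a decoder. The encoding matrix $B\in\mathbb R^{M\times N}$ has at most $dM/N$ nonzero entries in each column $B_j$. The number $M$ and the real coefficients are arbitrary. The *holders* of subset $i$ form the set $H(i)=\{j:B_{ij}\ne0\}$, and $H(T)=\bigcup_{i\in T}H(i)$.

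Device $j$ sends $\sum_iB_{ij}\nabla f_i$. Given the set $S$ of responding devices, the decoder chooses $w(S)\in\mathbb R^N$ supported on $S$, and the server forms
$$\hat g=\frac1M\sum_i (Bw(S))_i\nabla f_i .$$
As in [2], [10], the decoding error is $\operatorname{err}(S)=\frac1M\|Bw(S)-\mathbf 1\|^2$. Unmarked norms are Euclidean.

Let $\mathbb E_p$ and $\Pr_p$ refer to devices that straggle independently with probability $p$. The random error, the failure probability of exact recovery, and the adversarial error are
$$R(p)=\mathbb E_p\operatorname{err}(S),\qquad \Pi(p)=\Pr\nolimits_p(\operatorname{err}(S)>0),\qquad W(\alpha)=\max_{|S|\ge(1-\alpha)N}\operatorname{err}(S).$$
A subset without responding holders contributes $1/M$ to the error, and the average of $|H(i)|$ is at most $d$. By Jensen's inequality, every scheme satisfies
$$R(p)\ge p^d,\qquad \Pi(p)\ge p^d. \tag{1}$$

We also define the *amplification*
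$$\Gamma(\alpha)=\max\Big\{1,\ \max_{|S|\ge(1-\alpha)N}\frac1M\sum_j w_j(S)^2\|B_j\|^2\Big\}.$$
It measures how much the decoder magnifies independent relative perturbations of the messages, and it does not depend on how the messages are scaled. For fixed $\alpha$ and large $d$, the fractional repetition, expander and projective-plane schemes all have $\Gamma(\alpha)=1$.

Throughout, we write
$$b=N/d,\qquad \ell(\alpha)=\ln\frac1{1-\alpha}.$$
Our aim is to find the smallest $W(\alpha)$ that is compatible with the exponent in (1).

## III. The Proposed Method: PS-GC

Fix $p\in(0,1)$ and $0<\varepsilon<(1-p)/3$. Let $d$, $b$ and $r$ be integers with
$$\varepsilon d\le r\le(1-p-\varepsilon)d,$$
and set $M=rb$.

Before training, the devices are divided into $d$ layers of $b$ devices, and each device has $r$ slots. Independently in each layer, the $M$ subsets are assigned to the $M$ slots by a uniformly random bijection. Every subset then has exactly $d$ holders. The nonzero entries of $B$ are drawn independently and uniformly from $[1,2]$. The matrix is fixed from then on and is known to the adversary.

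The decoder uses $\bar p=p+\varepsilon/4$ and a small constant $\gamma$, specified in Section IV.

**Algorithm 1: Decoding in PS-GC**

1. If $|S|<(1-\bar p)N$, return $w=0$ and set $U=[M]$.
2. *Peel.* Start with $T=\emptyset$. While some $i\notin T$ has fewer than $4\gamma d$ holders in $S\setminus H(T)$, add one such $i$ to $T$. At the end, set $I=[M]\setminus T$ and $J=S\setminus H(T)$.
3. *Rescue.* Call $j\in S\cap H(i)$ *private* to $i\in T$ if it holds no other member of $T$. For each $i\in T$ with a private holder, choose one such $j$ and set $w_j=1/B_{ij}$. Let $U$ contain the remaining members of $T$. Set all other weights outside $J$ to zero.
4. *Solve.* Let $w_J$ be the minimum-norm solution of
$$B_{I,J}\,w_J=\mathbf 1-B_{I,H(T)}\,w_{H(T)}. \tag{2}$$

The algorithm takes $O(N^3)$ arithmetic operations. No device in $J$ holds a member of $T$. Hence, whenever (2) is solvable, $Bw$ is the indicator vector of $[M]\setminus U$, and
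$$\hat g=\frac1M\sum_{i\notin U}\nabla f_i,\qquad \operatorname{err}(S)=\frac{|U|}{M}. \tag{3}$$

Using fewer subsets than devices follows [10], and sparse random assignments were analyzed in [2], [11]. The peeling step is a form of the pruning used for faulty expander networks [13]. Here, $M$ is taken just below the number of responding devices. The random coefficients keep (2) well conditioned for all straggler patterns at once.

## IV. Performance Analysis

### A. Achievability

Put $\tau_*=\ell(\bar p)+1$ and $\omega=(5+4\tau_*)\gamma$, and let $\mathsf h$ be the binary entropy in nats. Choose $\gamma=\gamma(p,\varepsilon)\le0.01$ so small that $\omega<1-\bar p$ and
$$\mathsf h(4\gamma)\le 0.05\ln(1/p),\qquad \ln(1/\gamma)\ge\tau_*,\qquad (4\tau_*+2)\gamma\le\varepsilon/4, \tag{4}$$
$$\ell\Big(\frac a{1-\omega}\Big)\le\min\Big\{(1+\varepsilon)\ell(a),\ \tau_*-\frac12\Big\}\quad\text{for all }a\in[0,\bar p]. \tag{5}$$
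Condition (5) can be met because $\ell(a)\ge a$ and $\ell$ is Lipschitz on compact subsets of $[0,1)$. Set
$$c=\frac{\gamma}{2e},\qquad t_1=\lfloor cb\rfloor,\qquad t_2=\lceil b\ln(1/\gamma)\rceil .$$
In this subsection, $d$ and $b$ exceed constants that depend only on $p$ and $\varepsilon$. In particular, $t_1\ge\max\{2,cb/2\}$ and $t_2\le M$. We first state three lemmas.

**Lemma 1.** With probability at least $1-\varepsilon/2$, every $X\subseteq[M]$ satisfies
$$|H(X)|\ge(1-\gamma)d|X|\qquad\text{if }|X|\le t_1, \tag{6}$$
$$|H(X)|\ge(1-\gamma)N(1-e^{-|X|/b})\qquad\text{if }|X|\le t_2. \tag{7}$$

*Proof.* See Appendix A. ∎

**Lemma 2.** Suppose that (7) holds and $|S|\ge(1-a)N$ with $a\le\bar p$. Then the peeling step ends with
$$|T|\le(1+\varepsilon)b\,\ell(a),\qquad |J|\ge M+(\varepsilon/2+2\gamma)N.$$

*Proof.* See Appendix B. ∎

**Lemma 3.** Fix an allocation satisfying (6) and (7). There is $C_1=C_1(p,\varepsilon)$ such that the following holds with probability at least $1-2^{1-N}$ over the coefficients. Let $I\subseteq[M]$ and $J\subseteq[N]$ be any sets such that $|J|\ge M+(\varepsilon/2+2\gamma)N$ and each $i\in I$ has at least $4\gamma d$ holders in $J$. Then every system $B_{I,J}w=y$ has a solution with $\|w\|_\infty\le d^{C_1}\|y\|_\infty$.

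*Proof.* See Appendix C. ∎

**Theorem 1 (Performance of PS-GC).** There are $d_0,b_0,C$, depending only on $p$ and $\varepsilon$, with the following property. If $d\ge d_0$ and $b\ge b_0$, then with probability at least $1-\varepsilon$, PS-GC satisfies (3) for every $S$, and for all $\alpha\in(0,p]$ simultaneously,
$$R(\alpha)\le\alpha^d(1+\alpha^{d/2}),\qquad W(\alpha)\le(1+\varepsilon)\frac{\ell(\alpha)}r,\qquad \Gamma(\alpha)\le d^C .$$

*Proof.* Assume the conclusions of Lemmas 1 and 3. By Lemma 2, system (2) is solvable whenever it is reached, so (3) holds. Since $U\subseteq T$ when $|S|\ge(1-\bar p)N$, and $M=rb$, Lemma 2 also gives the bound on $W$.

The right-hand side of (2) has entries of magnitude at most $2d$. Hence $\|w\|^2\le N(1+4d^{2C_1+2})$. As $\|B_j\|^2\le4r$ and $rN/M=d$, the bound on $\Gamma$ follows.

Now let the devices straggle independently with probability $\alpha\le p$. Call $X\subseteq[M]$ *weak* if $|S\cap H(X)|\le4\gamma d|X|$. For a fixed $X$ of size $t\le t_1$, sum over the possible sets $S\cap H(X)$ and use (6) and (4). This gives
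$$\Pr\nolimits_\alpha(X\text{ is weak})\le e^{\mathsf h(4\gamma)dt}\alpha^{(1-5\gamma)dt}\le\alpha^{0.9dt}. \tag{8}$$

Join two subsets by an edge if they share a holder. This graph has degree at most $d^2$. Charge each device of $S\cap H(T)$ to the first peeled subset that it holds. Each peeled subset receives fewer than $4\gamma d$ charges. It follows that every initial segment of the peeling order is weak. Every connected component of $T$ is also weak, because all members of $T$ held by one device lie in the same component.

Fix $i$. If $i\in U$, one of four events occurs.

1. The decoder stops at Step 1. By the Chernoff bound, this has probability at most $\exp(-N\,\mathrm{KL}(\bar p\|\alpha))$. The ratio $\mathrm{KL}(\bar p\|\alpha)/\ln(1/\alpha)$ is positive and continuous on $(0,p]$ and tends to $\bar p$ as $\alpha\to0$. For large $b_0$, the probability is therefore at most $\alpha^{2d}$.
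2. We have $|T|\ge t_1$, so some set of size $t_1$ is weak. By (8), this has probability at most $(2ed\,\alpha^{0.9d}/c)^{t_1}$.
3. The component of $i$ in $T$ has size $t\in[2,t_1]$. At most $d^{4t}$ connected sets of size $t$ contain $i$, since each is traced by a walk of length $2(t-1)$ from $i$. The probability is at most $\sum_{t\ge2}(d^4\alpha^{0.9d})^t$.
4. The subset $i$ is isolated in $T$ and has no private holder. Then all of its holders straggle, which has probability $\alpha^d$.

The first three bounds sum to $O(d^8\alpha^{1.8d})$. For large $d_0$, this is at most $\alpha^{1.5d}$, uniformly in $\alpha\le p$. Averaging over $i$ and using (3) proves the bound on $R$. ∎

**Remark 1.** Least-squares decoding of the same matrix can only reduce $\operatorname{err}(S)$. The bounds on $R$ and $W$ therefore also hold under the optimal decoding considered in [2], [10]. The server does not need to know which straggler model applies.

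### B. Converse

We now consider any sequence of schemes with $d\to\infty$ and $b=N/d\to\infty$. The numbers $p,\alpha\in(0,1)$ and $\theta\in(0,1]$ are fixed, and $b$ need not be an integer. We use either of the conditions
$$R(p)\,\Gamma(\alpha)\le p^{(\theta-o(1))d}, \tag{9}$$
$$\Pi(p)\le p^{(\theta-o(1))d}. \tag{10}$$
Let $a_j=B_j/\|B_j\|$, with $a_j=0$ if $B_j=0$.

**Lemma 4.** If (9) or (10) holds, there is a subspace $V\subseteq\mathbb R^M$ of dimension at most $(1-\theta p+o(1))N$ such that
$$\operatorname{dist}^2(a_j,V)\le\frac1{d^2\,\Gamma(\alpha)}\quad\text{for all }j. \tag{11}$$

*Proof.* See Appendix D. ∎

**Lemma 5.** Let $\kappa>0$ be fixed. If a subspace of dimension at most $(\kappa+o(1))N$ satisfies (11), then $W(\alpha)\ge(1-o(1))\ell(\alpha)/(\kappa d)$.

*Proof.* See Appendix E. ∎

**Theorem 2 (Trade-off between the two models).** If (9) or (10) holds, then
$$W(\alpha)\ge(1-o(1))\,\frac{\ell(\alpha)}{(1-\theta p)\,d}.$$
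Without either condition, $W(\alpha)\ge(1-o(1))\ell(\alpha)/d$.

*Proof.* For the first statement, apply Lemma 5 to the subspace from Lemma 4. For the second, apply it with $\kappa=1$ to the span of all columns. ∎

**Theorem 3 (The exact price).** Fix $0<\alpha\le p<1$. Let $d\to\infty$ and $N/d\to\infty$, with $d$ dividing $N$.

1. Among sequences of schemes with $R(p)\le p^{(1-o(1))d}$ and $\Gamma(\alpha)=e^{o(d)}$, the smallest value of $\liminf d\,W(\alpha)$ is
$$\frac{1}{1-p}\ln\frac1{1-\alpha}. \tag{12}$$
2. If also $d/\ln N\to\infty$, then (12) is the smallest value among all sequences with $\Pi(p)\le p^{(1-o(1))d}$, with no condition on $\Gamma$.

In both cases, one sequence of PS-GC schemes attains (12) for all $\alpha\le p$ and has $R(p)=(1+o(1))p^d$.

*Proof.* The lower bounds are Theorem 2 with $\theta=1$. For the upper bounds, apply Theorem 1 with $r=\lfloor(1-p-\varepsilon)d\rfloor$. Let $\varepsilon\to0$ so slowly that $d\ge d_0$, $b\ge b_0$ and $C\ln d=o(d)$. This proves Part 1 and, with (1), the statement about $R(p)$.

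By (3), a nonzero error of PS-GC is at least $1/M$. Thus $\Pi(p)\le MR(p)\le2Np^d$, which is $p^{(1-o(1))d}$ when $\ln N=o(d)$. This proves Part 2. ∎

**Remark 2.** The constant (12) is strictly larger than the constant $\alpha/(1-\alpha)$ of projective-plane codes. More generally, the constant in Theorem 2 exceeds it whenever $\alpha\le\theta p$. In this range, a scheme with random error $p^{\theta d}$ and subexponential amplification cannot match block designs against an adversary.

### C. Convergence

**Assumption 1.** The loss $F$ is $L$-smooth and bounded below by $F^*$, and $\|\nabla f_i(x)-\nabla F(x)\|\le\beta$ for all $i$ and $x$.

**Theorem 4 (Convergence of PS-GC).** Take a code satisfying Theorem 1, and put $\mu=(1+\varepsilon)\ell(p)/r$. Suppose that $\max\{\mu^2,2p^d\}\le1/4$, and run $x^{t+1}=x^t-\hat g^t/L$ for $K$ iterations. In a fixed set of $\rho K$ iterations, an adversary chooses up to $pN$ stragglers. In the others, the devices straggle independently with probability $p$. Under Assumption 1,
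$$\frac1K\sum_{t=0}^{K-1}\mathbb E\|\nabla F(x^t)\|^2\le\frac{4L(F(x^0)-F^*)}K+4\beta^2(\rho\mu^2+2p^d).$$

*Proof.* Let $\mu_t=|U^t|/M\le1$. By (3), $\|\hat g^t-\nabla F(x^t)\|\le\mu_t(\|\nabla F(x^t)\|+\beta)$. Smoothness gives
$$F(x^{t+1})\le F(x^t)-\frac{\|\nabla F(x^t)\|^2}{2L}+\frac{\|\hat g^t-\nabla F(x^t)\|^2}{2L}
\le F(x^t)-\frac{1-2\mu_t^2}{2L}\|\nabla F(x^t)\|^2+\frac{\mu_t^2\beta^2}L .$$
Given the past, the mean of $\mu_t^2$ is at most $\mu^2$ in adversarial iterations and at most $2p^d$ in the others. Take expectations and sum over $t$. ∎

**Remark 3.** A bound $\operatorname{err}(S)=O(1/d)$ alone gives a floor of $O(\beta^2/d)$ through the Cauchy–Schwarz inequality. The exact partial recovery in (3) improves this to $O(\beta^2/d^2)$.

## V. Numerical Results

Table I evaluates the limiting constants at $\alpha=p$. The entries come from the formulas, not from simulations. The price is small when stragglers are rare and is unbounded as $p\to1$.

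**Table I. Limit of $d\,W(p)$**

| $p$ | Projective planes [6], random error $\Theta(1/d)$ | PS-GC, random error $(1+o(1))p^d$ | Ratio |
|---|---|---|---|
| 0.10 | 0.111 | 0.117 | 1.05 |
| 0.25 | 0.333 | 0.384 | 1.15 |
| 0.50 | 1.000 | 1.386 | 1.39 |
| 0.90 | 9.000 | 23.03 | 2.56 |

## VI. Conclusions

We determined the adversarial error that must accompany optimal performance against random stragglers, and we attained it with a polynomial-time decoder. The loss arises because tolerating random stragglers uses up a fraction $p$ of the rank of the encoding matrix.

The results have the following limits. The construction is randomized, and its constants $d_0,b_0,C$ are not optimized. We do not know whether the amplification condition in Part 1 of Theorem 3 can be removed. Without it, Theorem 2 shows that PS-GC is within a factor $1/(1-p)$ of optimal. The exact constants for $\theta<1$ and for $\alpha>p$ are not determined here.

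## Appendix A: Proof of Lemma 1

Fix $X$ with $|X|=t\ge1$. Reveal the slots of its members one at a time, layer by layer, in $dt$ steps.

Suppose first that $t\le cb$. Call a step a *collision* if it lands on a device that already holds a revealed member of $X$. If $k$ members of the current layer occupy $m\le k<t$ devices, a collision has conditional probability $(mr-k)/(br-k)\le t/b$. Failure of (6) requires at least $g=\lceil\gamma dt\rceil$ collisions. With $y=et/(\gamma b)\le1/2$, this has probability at most
$$\binom{dt}{g}(t/b)^g\le y^{\gamma dt}.$$
There are at most $(eN/t)^t=(e^2d/(\gamma y))^t$ sets of size $t$. The total failure probability is at most $\sum_{t\ge1}(e^2d\,2^{1-\gamma d}/\gamma)^t$, which tends to zero as $d\to\infty$. For these sets, (6) implies (7), since $1-e^{-x}\le x$.

Suppose next that $cb<t\le t_2$. A device misses $X$ with probability at most $(1-1/b)^t$, so $\mathbb E|H(X)|\ge N(1-e^{-t/b})$. Two outcomes of a step can be coupled by transposing the two slots. This changes the final set of slots occupied by $X$ in at most one element. Hence the Doob martingale of $|H(X)|$ has increments bounded by one. By Azuma's inequality, (7) fails with probability at most
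$$\exp\Big(-\frac{\gamma^2(1-e^{-c})^2N^2}{2dt_2}\Big)=e^{-\Omega(N)}.$$
The number of sets of size at most $t_2$ is at most $(eN/t_2)^{t_2}=e^{O(N\ln d/d)}$. The implied constants depend only on $\gamma$, so a union bound completes the proof for large $d$. ∎

## Appendix B: Proof of Lemma 2

Each peeled subset adds fewer than $4\gamma d$ responding devices to $H(T)$. At every stage, with $\tau=|T|/b$, we therefore have
$$|S\cap H(T)|\le4\gamma\tau N,\qquad |H(T)|\le(a+4\gamma\tau)N .$$
While $\tau\le\tau_*$, inequality (7) applies by (4). It gives $(1-\gamma)(1-e^{-\tau})\le a+4\gamma\tau$. Since $\tau\le(1+\tau)(1-e^{-\tau})$, we obtain $(1-\omega)(1-e^{-\tau})\le a$. By (5),
$$\tau\le\min\{(1+\varepsilon)\ell(a),\ \tau_*-1/2\}.$$
Each step increases $\tau$ by $1/b\le1/2$, so by induction this bound holds throughout. Finally, by (4) and $M\le(1-p-\varepsilon)N$,
$$|J|\ge(1-\bar p-4\gamma\tau_*)N\ge(1-p-\varepsilon/2+2\gamma)N\ge M+(\varepsilon/2+2\gamma)N. \qquad ∎$$

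## Appendix C: Proof of Lemma 3

It suffices to show that
$$\|B_{I,J}^\top u\|_1\ge d^{-C_1}\|u\|_1\quad\text{for all }u\in\mathbb R^I. \tag{13}$$
Indeed, $B_{I,J}^\top u\mapsto\langle u,y\rangle$ is then a well-defined linear functional of norm at most $d^{C_1}\|y\|_\infty$ with respect to $\|\cdot\|_1$. A norm-preserving extension to $\mathbb R^J$ is the required $w$.

We treat concentrated vectors by the expander argument of [14]. We treat spread vectors by nets and small-ball estimates, in the manner of [15].

*Step 1: An estimate for spread vectors.* Put $\lambda=\min\{\gamma c,\varepsilon\}/4$. For a fixed $h\in(0,1]$, let
$$s=s(h)=\Big(\frac{\lambda h^2}{6000\,d}\Big)^{1/\lambda}.$$
We claim that the following holds with probability at least $1-2^{-N}$. Let $u\in\mathbb R^M$ be supported on $X$, with $\|u\|_1\le N$. Let $Y\subseteq[N]$ satisfy $|Y|\ge|X|+2\lambda N$, and suppose that each $j\in Y$ holds some $i$ with $|u_i|\ge h$. Then
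$$\sum_{j\in Y}|(B^\top u)_j|\ge\lambda sN/2. \tag{14}$$

To prove this, round $u$ toward zero to a vector $u'$ on the grid of spacing $\eta=\lambda s/(4d)\le h/2$. Every row of $B$ sums to at most $2d$, so $\|B^\top(u-u')\|_1\le\lambda sN/2$. Write $m=|X|$. If (14) fails, then $\sum_{j\in Y}|(B^\top u')_j|<\lambda sN$. Hence $|(B^\top u')_j|<s$ on some set $Y'\subseteq Y$ of size at least $m+\lambda N$.

For fixed $u'$ and $Y'$, these coordinates are independent. Each has density at most $2/h$, because it contains a term $B_{ij}u_i'$ with $|u'_i|\ge h/2$. The event thus has probability at most $(4s/h)^{m+\lambda N}$.

For fixed $X$, the number of possible $u'$ is at most
$$2^m\binom{\lfloor N/\eta\rfloor+m}{m}\le(4/\eta)^m(eN/m)^m\le(4/\eta)^me^N .$$
There are at most $4^N$ pairs $(X,Y')$. The total failure probability is at most
$$(4e)^N\max_{m\le N}\Big(\frac{64d}{\lambda h}\Big)^m\Big(\frac{4s}h\Big)^{\lambda N}\le\Big(\frac{1024\,e\,d\,s^\lambda}{\lambda h^2}\Big)^N\le2^{-N}.$$
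This proves the claim. We use it for the two values
$$h_1=\gamma/8,\qquad h_2=\lambda s(h_1)/(8d)\le h_1 .$$

*Step 2: An estimate for small supports.* Let $X\subseteq I$ with $|X|\le t_1$, ordered by decreasing $|u_i|$. Call a pair $(i,j)$ with $i\in X$ and $j\in H(i)$ *repeated* if $j$ holds an earlier member of $X$. By (6), the first $k$ members have at most $\gamma dk$ repeated pairs. Summation by parts shows that the sum of $|u_i|$ over all repeated pairs is at most $\gamma d\|u_X\|_1$.

Each $i\in X$ has at least $4\gamma d$ holders in $J$. The non-repeated pairs with $j\in J$ therefore number at least $3\gamma d|X|$ and have total weight at least $3\gamma d\|u_X\|_1$. Since the coefficients lie in $[1,2]$,
$$|H(X)\cap J|\ge3\gamma d|X|,\qquad \|B_{X,J}^\top u_X\|_1\ge(3\gamma-2\gamma)d\|u_X\|_1. \tag{15}$$

*Step 3: Proof of (13).* Normalize so that $\|u\|_1=N$, and let $X_k=\{i\in I:|u_i|\ge h_k\}$ for $k=1,2$. The entries outside $X_k$ have total magnitude at most $h_kN$. They contribute at most $2dh_kN$ to $\|B_{I,J}^\top u\|_1$. There are three cases.

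- If $|X_1|<t_1$, then (15) gives $\|B_{I,J}^\top u\|_1\ge\gamma d(1-h_1)N-2dh_1N\ge\gamma dN/2$.
- If $|X_1|\ge t_1$ and $|X_2|<t_2$, put $Y=H(X_1)\cap J$. Applying (15) to $t_1$ members of $X_1$ gives $|Y|\ge\gamma cN\ge t_2+2\lambda N$ for large $d$. By (14) for $u_{X_2}$ and $h_1$, we have $\|B_{I,J}^\top u\|_1\ge\lambda s(h_1)N/2-2dh_2N=\lambda s(h_1)N/4$.
- If $|X_2|\ge t_2$, put $Y=H(X_2)\cap J$. Applying (7) to $t_2$ members of $X_2$ gives $|H(X_2)|\ge(1-2\gamma)N$. Thus $|Y|\ge M+\varepsilon N/2\ge|I|+2\lambda N$. By (14) for $u$ and $h_2$, we have $\|B_{I,J}^\top u\|_1\ge\lambda s(h_2)N/2$.

Each of these bounds is at least $d^{-C_1}N$ for a suitable $C_1(p,\varepsilon)$. ∎

## Appendix D: Proof of Lemma 4

Let $z=\mathbf 1/\sqrt M$ and $V_S=\operatorname{span}\{a_j:j\in S\}$. Let $y_S=\sum_{j\in S}c_ja_j$ be the projection of $z$ onto $V_S$, with any choice of coefficients. Define
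$$E(S)=\|z-y_S\|^2\le\operatorname{err}(S),\qquad \Delta_j(S)=E(S\setminus\{j\})-E(S\cup\{j\})\ge0 .$$
For $j\in S$, the vector $y_S-y_{S\setminus\{j\}}$ is $c_j$ times the component of $a_j$ orthogonal to $V_{S\setminus\{j\}}$. Hence
$$\Delta_j(S)=c_j^2\operatorname{dist}^2(a_j,V_{S\setminus\{j\}}). \tag{16}$$

We will choose a threshold $\delta\ge0$ and a straggling probability $p'$ below. Call device $j$ *replaceable* if $\operatorname{dist}^2(a_j,V_{S\setminus\{j\}})\le\delta$. This event is increasing in $S$ and independent of whether $j\in S$. Let $u_j$ be its probability under $\Pr_{p'}$, and let $\bar u=\frac1N\sum_ju_j$.

Let $\mathcal C_i$ be the event that no responding holder of $i$ is replaceable. Harris's inequality [16] states that, under a product measure, the probability of an intersection of decreasing events is at least the product of their probabilities. Together with the convexity of $u\mapsto(p')^u$, it gives
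$$\Pr\nolimits_{p'}(\mathcal C_i)\ge\prod_{j\in H(i)}\big(1-(1-p')u_j\big)\ge(p')^{m_i},\qquad m_i=\sum_{j\in H(i)}u_j. \tag{17}$$
By the load constraint, the average of $m_i$ over $i$ is at most $d\bar u$. We now show that $\bar u\ge\theta-o(1)$ under either condition.

*Under (9).* Write $R=R(p)$ and $\Gamma=\Gamma(\alpha)$, and take $\delta=1/(d^2\Gamma)$. The polynomial $\varphi(t)=\mathbb E_tE(S)$ is nonnegative. Differentiating the product measure, as in the Margulis–Russo formula, gives $\varphi'(t)=\sum_j\mathbb E_t\Delta_j\ge0$. By the mean value theorem, there is $p'\in[(1-1/d)p,\,p]$ with
$$\varphi(p')\le R,\qquad \sum_j\mathbb E_{p'}\Delta_j\le dR/p. \tag{18}$$

Let $\sigma_i=\sum_ja_j(i)^2$, and call $i$ *typical* if $\sigma_i\le dN/M$. Since $\sum_i\sigma_i\le N$, at least a fraction $1-1/d$ of the subsets are typical. On $\mathcal C_i$, equation (16) and the Cauchy–Schwarz inequality give
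$$y_S(i)^2\le\frac{\sigma_i}\delta\sum_{j\in H(i)}\Delta_j(S).$$
For typical $i$, the event $\mathcal C_i$ therefore implies that
$$y_S(i)\le\frac1{2\sqrt M}\qquad\text{or}\qquad\sum_{j\in H(i)}\Delta_j(S)\ge\frac{\delta}{4dN}.$$

Draw $i$ uniformly and independently of $S$. By Markov's inequality and (18), the first alternative has probability at most $4R$. Each device lies in $H(i)$ with probability at most $d/N$, so the second has probability at most $4d^3R/(p\delta)$. Combining these bounds with (17) and Jensen's inequality over the typical subsets, we obtain
$$\tfrac12\,(p')^{\,d\bar u/(1-1/d)}\le 8d^5R\Gamma/p\le p^{(\theta-o(1))d}.$$
As $p'\to p$, it follows that $\bar u\ge\theta-o(1)$.

*Under (10).* Take $\delta=0$ and $p'=p$. Suppose that $\mathcal C_i$ holds, that $E(S)=0$, and that $E(S\setminus\{j\})=0$ for every $j\in H(i)$. By (16), $c_j=0$ for all $j\in S\cap H(i)$. Then $y_S(i)=0$, which contradicts $y_S=z$. Moreover,
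$$\Pr\nolimits_p\big(E(S\setminus\{j\})>0\big)=\Pr\nolimits_p\big(E(S)>0\mid j\notin S\big)\le\Pi(p)/p.$$
Hence $\Pr_p(\mathcal C_i)\le(1+|H(i)|/p)\Pi(p)$. Averaging (17) over $i$ and using Jensen's inequality gives $p^{d\bar u}\le(1+d/p)\Pi(p)$. Again $\bar u\ge\theta-o(1)$.

*The subspace.* Let $G$ be the set of replaceable stragglers. Its expected size is $p'\bar uN$, so some outcome $S$ has $|G|\ge(\theta p-o(1))N$. For this outcome, let $V=\operatorname{span}\{a_j:j\notin G\}$. It has the required dimension and contains $V_S$. Every $a_j$ is therefore within squared distance $\delta$ of $V$. ∎

## Appendix E: Proof of Lemma 5

As in [5], the adversary silences all holders of selected subsets. We select them at random and measure the damage inside $V$, which makes the bound independent of $M$.

Call $i$ *light* if $|H(i)|\le d\sqrt b$. At least a fraction $1-b^{-1/2}$ of the subsets are light. Let $z=\mathbf 1/\sqrt M$, and let $z'$ agree with $z$ on light subsets and vanish elsewhere. Add $z$ and $z'$ to $V$. Its dimension $D$ is still at most $(\kappa+o(1))N$. Let $P$ be the orthogonal projection onto $V$, and let $Q$ be the projection onto $V^\perp$.

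Fix $0<\tau<\ell(\alpha)$ and put $n=\lfloor\tau b\rfloor$. Draw $i_1,\dots,i_n$ independently and uniformly from $[M]$. Silence all holders of the light draws, and let $S$ be the set of remaining devices.

Let $Y=N-|S|$. Each device holds at most a fraction $1/b$ of the subsets, so
$$\mathbb EY\le N\big(1-(1-1/b)^n\big)=(1-e^{-\tau}+o(1))N.$$
By the Efron–Stein inequality, applied by omitting one draw at a time,
$$\operatorname{Var}Y\le n\,\mathbb E\big[|H(i_1)|^2\,\mathbb 1\{i_1\text{ light}\}\big]\le nd^2\sqrt b\le\tau N^2/\sqrt b.$$
Since $1-e^{-\tau}<\alpha$, the event $\mathcal G=\{Y\le\alpha N\}$ has probability $1-o(1)$.

With $e_i$ denoting the standard basis vectors, put
$$\xi_k=\sqrt M\,e_{i_k}\mathbb 1\{i_k\text{ light}\},\qquad v=\sum_{k=1}^n\xi_k .$$
Then $v$ is orthogonal to $a_j$ for all $j\in S$. The inner product $\langle v,z\rangle$ counts the light draws, so $\mathbb E[\langle v,z\rangle\mathbb 1_{\mathcal G}]=(1-o(1))n$.

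Write $A=[a_1,\dots,a_N]$. The $\xi_k$ are independent, with mean $z'\in V$ and second-moment matrix at most the identity. With (11), this gives
$$\mathbb E\|Pv\|^2\le nD+n^2,\qquad \mathbb E\|A^\top Qv\|^2\le n\sum_j\|Qa_j\|^2\le\frac{nN}{d^2\,\Gamma(\alpha)}. \tag{19}$$

Let $\tilde w_j=w_j(S)\|B_j\|/\sqrt M$. On $\mathcal G$, we have $\|z-A\tilde w\|^2\le W(\alpha)$ and $\|\tilde w\|^2\le\Gamma(\alpha)$. Since $z\in V$ and $\langle v,A\tilde w\rangle=0$,
$$\langle v,z\rangle=\langle Pv,\,z-A\tilde w\rangle-\langle A^\top Qv,\,\tilde w\rangle .$$
Multiply by $\mathbb 1_{\mathcal G}$, take expectations, and apply the Cauchy–Schwarz inequality with (19). This gives
$$(1-o(1))\,n\le\sqrt{W(\alpha)\,(nD+n^2)}+\frac{\sqrt{nN}}{d}.$$
The last term is $O(n/\sqrt d)=o(n)$. Therefore
$$W(\alpha)\ge(1-o(1))\frac n{D+n}\ge(1-o(1))\frac{\tau}{\kappa d}.$$
Letting $\tau$ increase to $\ell(\alpha)$ completes the proof. ∎
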